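# Knowledge, awareness, and transitivity: speculation within S4 interprets set theory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On arbitrary models, speculative knowledge is exactly as expressive as explicit knowledge. We determine what happens when the models, and the agent's speculations, are confined to reflexive and transitive (S4) models. We assume one agent and infinitely many atoms. Take any property of states that is definable in set theory without parameters and invariant under awareness bisimulation for a finite set of atoms. We construct a formula saying that some accessible state has this property. The formula is correct whenever the agent is aware of those atoms and unaware of finitely many auxiliary ones. As a consequence, validity is exactly as hard as first-order set-theoretic truth. If only finite S4 models are allowed, it is at least as hard as arithmetical truth. These results persist if the agent implicitly knows what she is unaware of. If she implicitly knows what she is aware of, the logic over S4 models is decidable.

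## 1. INTRODUCTION

*Motivating example.* An agent speculatively considers $\varphi$ possible, written $L^S\varphi$, if $\varphi$ holds in a state of some model that she cannot tell from an accessible state, given her awareness. Van Ditmarsch, French, Velázquez-Quesada and Wáng [13] show that this quantifier over models can be eliminated in favour of explicit knowledge $K^E$ and explicit possibility $L^E$. They also point out that letting it range over a smaller class of models changes its meaning.

Take the class of reflexive and transitive models, which is that of Hintikka's logic of knowledge [9]. Consider the following frame, with loops omitted.

$$x\ \longleftarrow\ s\ \longrightarrow\ y$$

Atom $a$ holds only at $x$, and atom $b$ only at $y$. The agent is aware of $a,b,z$ at $s$, and only of $z$ at $x$ and $y$. Let $c$ be a further atom, and put

$$\varepsilon:=K^E(c\to b)\wedge L^E(a\wedge L^Ec).$$

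If $z$ is false everywhere, then $L^S\varepsilon$ holds at $s$. Add an arrow from $x$ to $y$, make $c$ true at $y$ only, and make the agent aware of $c$. The new arrow goes unnoticed, because from $x$ the states $x$ and $y$ look alike.

If $z$ is true at $y$ only, then $L^S\varepsilon$ fails. By transitivity, a $c$-successor of a copy of $x$ would satisfy $b$. It would thus be a copy of $y$ and satisfy $z$. But at $x$ the agent explicitly knows $\neg z$.

So speculation *compares two different parts of a model*, even on an atom that does not occur in the formula. We show how much can be built from this comparison.

*Our results.* We use the static language of [13], with one agent and infinitely many atoms, and let speculation range over S4 models. Our main result, Theorem 16, says that $L^S$ can express "some accessible state has property $\mathcal P$". Here $\mathcal P$ is any parameter-free set-theoretic property that is invariant under awareness bisimulation for a finite vocabulary. The agent must be aware of that vocabulary and unaware of some auxiliary atoms.

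On states with a given finite awareness set, this characterizes the expressive power of the language exactly (Corollary 17). The results of [13] on bisimulation and expressivity for speculative knowledge therefore do not extend to S4 (Propositions 6 and 18). No recursive axiomatization exists, since validity is as hard as truth in set theory (Theorem 19).

The two halves of awareness introspection have opposite effects. Theorems 16 and 19 survive the assumption $\neg Ap\to\Box\neg Ap$, whereas $Ap\to\Box Ap$ makes the logic decidable (Theorem 20).

*Overview of the literature.* The models are due to Fagin and Halpern [3], and speculative knowledge to van Ditmarsch and French [12]. The journal version [14] of [13] studies arbitrary models, and S5 models with awareness introspection. Quantification modulo *standard* bisimulation over S4 stays within the modal $\mu$-calculus and is decidable [2, 5]. Our lower bound thus depends on *awareness* bisimulation. Section 7 gives a closer comparison.

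## 2. LOGICS FOR AWARENESS ON S4 MODELS

There is one agent. The set $P$ of atoms is countably infinite, and we identify it with $\omega$. We work in ZFC.

**Definition 1 (Models)** *A model consists of a non-empty set of states, an accessibility relation $R$, a valuation, and an awareness set $\mathcal A(s)\subseteq P$ for each state $s$. We consider these classes:*

- *$\mathsf{S4}$: the models where $R$ is reflexive and transitive;*
- *$\mathsf{S4}^{\downarrow}$: the $\mathsf{S4}$ models where $t\in R(s)$ implies $\mathcal A(t)\subseteq\mathcal A(s)$;*
- *$\mathsf{S4}^{\uparrow}$: the $\mathsf{S4}$ models where $t\in R(s)$ implies $\mathcal A(t)\supseteq\mathcal A(s)$.*

Except in Theorem 20, $\mathcal C$ is any one of **four classes**: $\mathsf{S4}$, $\mathsf{S4}^{\downarrow}$, and their subclasses of models with finitely many states. We call the last two the *finite classes*. A state always comes with its model, which is in $\mathcal C$ unless we say otherwise. For $U\subseteq P$, the *$U$-label* of $s$ records which atoms of $U$ are true at $s$ and which are in $\mathcal A(s)$.

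**Definition 2 (Awareness bisimilarity [13])** *Between arbitrary models, $(\sim_U)_{U\subseteq P}$ is the largest family of relations such that $s\sim_U s'$ implies:*

- *$s$ and $s'$ have the same $U$-label;*
- *each successor of either state is related by $\sim_{U\cap\mathcal A(s)}$ to a successor of the other.*

Each $\sim_U$ is an equivalence relation. We call its classes *$U$-types*, and represent them by sets in the usual way. If $Y\subseteq U$, then $\sim_U$ implies $\sim_Y$. Changing truth or awareness of atoms outside $U$ does not change $U$-types. Two further facts follow from the definition.

- **(unfold)** $s\sim_U s'$ iff they have the same $U$-label and $R(s)$, $R(s')$ realize the same $(U\cap\mathcal A(s))$-types.
- **(relabel)** If $s$ and $s'$ have the same $U$-label, and $s\sim_Y s'$ for some $Y\supseteq U\cap\mathcal A(s)$, then $s\sim_U s'$.

**Definition 3 (Languages and semantics)** *The languages $\mathcal L^\Box$, $\mathcal L^E$ and $\mathcal L^S$ extend propositional logic by $A$ and by $\Box$, $K^E$ and $K^S$, respectively. With $v(\varphi)$ the set of atoms in $\varphi$:*

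- *$s\models A\varphi$ iff $v(\varphi)\subseteq\mathcal A(s)$;*
- *$s\models\Box\varphi$ iff $t\models\varphi$ for all $t\in R(s)$;*
- *$s\models K^E\varphi$ iff $s\models A\varphi\wedge\Box\varphi$;*
- *$s\models K^S\varphi$ iff $u\models\varphi$ for all $t\in R(s)$ and all states $u\sim_{\mathcal A(s)}t$ of models in $\mathcal C$.*

*We abbreviate $L^E\varphi:=A\varphi\wedge\neg K^E\neg\varphi$ and $L^S\varphi:=\neg K^S\neg\varphi$. For finite $Y$, let $\mathrm{un}(Y):=\bigwedge_{p\in Y}\neg Ap$.*

The only change from [13] is that $u$ ranges over $\mathcal C$. Without this change, an agent unaware of $p$ would not speculatively know the S4 validity $K^Ep\to p$.

Every $\varphi\in\mathcal L^E$ is invariant under $\sim_{v(\varphi)}$ [13, Proposition 12]. Hence $K^E\varphi$ is equivalent to $A\varphi\wedge K^S\varphi$ for such $\varphi$, and we regard $\mathcal L^E$ as a fragment of $\mathcal L^S$.

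We need three constructions.

1. The *cone* $C(s)$ is the submodel on $R(s)$, with all atoms outside $\mathcal A(s)$ made false and removed from all awareness sets. Its states keep their $\mathcal A(s)$-types.
2. The *double* $B\times2$ of a model $B$ has copies $(v,0),(v,1)$ of each state $v$, with an arrow from $(v,i)$ to $(w,j)$ iff $w\in R(v)$. In any submodel that retains a copy of every state, $(v,i)\sim_P v$.
3. To put a new state $u$ *on top of* $B$ is to let $u$ access itself and all states of $B$. The old states keep their types.

**Lemma 4** *Suppose $B$ realizes exactly the $(U\cap\mathcal A(s))$-types realized in $R(s)$. If $u$ has the $U$-label of $s$ and is put on top of $B$, then $u\sim_U s$.*

PROOF. Let $Y=U\cap\mathcal A(s)$, and add the pair $(u,s)$ to $\sim_Y$. The clauses of Definition 2 still hold. The successor $u$ of $u$ is matched by $s\in R(s)$, and the hypothesis supplies all other matches. So $u\sim_Y s$, and (relabel) gives $u\sim_U s$. ∎

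We call $u$ a *$U$-copy* of $s$, or just a *copy* when $U=\mathcal A(s)$. Atoms outside $U$ are false at $u$ unless we say otherwise.

All constructions below stay in $\mathcal C$. For $\mathsf{S4}^{\downarrow}$ there are two reasons. We only change awareness of an atom uniformly throughout a model. And when the given models are in $\mathsf{S4}^{\downarrow}$, the awareness set of each new top state includes those below it.

## 3. BISIMILARITY AND MODAL EQUIVALENCE

The introductory example shows that speculation is sensitive to atoms outside the formula. A later speculation could use such atoms to disturb an earlier one. We prevent this with a formula which says that no such atoms are left.

Let $Z$ be a finite set containing the atoms $a,b,c$, and let $d\notin Z$. With $\varepsilon$ as in the introduction, define

$$\begin{aligned}
\delta&:=\neg d\wedge\mathrm{un}(Z\setminus\{a,b\})\wedge L^Ea\wedge L^Eb\wedge K^E\big((a\vee b)\to(\neg d\wedge\mathrm{un}(\{a,b\}))\big),\\
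\mathrm{full}_Z&:=\neg d\wedge Ad\wedge\mathrm{un}(Z)\wedge K^S(\delta\to L^S\varepsilon).
\end{aligned}$$

**Lemma 5**

1. *If $s\models\mathrm{full}_Z$, then $\mathcal A(s)=P\setminus Z$.*
2. *If $\mathcal A(s)=P\setminus Z$, and $d$ is false at $s$ and true at all other states of $R(s)$, then $s\models\mathrm{full}_Z$.*

PROOF. Write $W=\mathcal A(s)$.

(1) Clearly $d\in W$ and $W\cap Z=\emptyset$. Suppose there is an atom $z\notin W\cup Z$. Put copies $x$ and $y$ of $s$, both with awareness $W\cup\{z\}$, on top of two disjoint copies of $C(s)$. Make $a$ true at $x$, and $b,z$ true at $y$. On top of the union put a copy $u$ of $s$ with awareness $U=W\cup\{a,b,z\}$. Then $u\sim_W s$ and $u\models\delta$. As $s\in R(s)$, we get $u\models L^S\varepsilon$.

So some $u'\models\varepsilon$ is $U$-bisimilar to a successor of $u$. Since $a\in\mathcal A(u')$, that successor is $u$ itself. Take $x'\in R(u')$ satisfying $a$ and $y'\in R(x')$ satisfying $c$. By transitivity, $y'\in R(u')$ and so $y'\models b$. Therefore $x'\sim_U x$ and $y'\sim_U y$. This gives $x'\models K^E\neg z$ and $y'\models z$, a contradiction.

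(2) Let $u\models\delta$ be $W$-bisimilar to a successor of $s$. We must show $u\models L^S\varepsilon$. Since $u\models\neg d$, we have $u\sim_W s$. By $\delta$, the awareness set of $u$ is $U=W\cup\{a,b\}$. In $C(u)$ choose $x\models a$ and $y\models b$. Both falsify $d$, so $x\sim_W s\sim_W y$. By $\delta$ again, both have awareness $W$.

Take a separate copy of the submodel of $C(u)$ generated by $x$. On top of it put a $U$-copy $y'$ of $y$, with awareness $W$ and with $c$ true. On top of the result put a $U$-copy $x'$ of $x$, with awareness $W\cup\{c\}$. Lemma 4 applies both times because $x\sim_W y$.

Every state of this model has a $U$-type realized in $C(u)$. So we may take its disjoint union with $C(u)$ and put on top a copy $u'$ of $u$, with awareness $U\cup\{c\}$. Then $u'\sim_U u$ and $u'\models\varepsilon$. ∎

In particular, Proposition 15 of [13] does not extend to $\mathcal C$.

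**Proposition 6** *There are a finite set $Q$ and two one-state models in $\mathcal C$ that are $Q$ awareness bisimilar but disagree on a formula of $\mathcal L^S$ over $Q$.*

PROOF. Let $Z=\{a,b,c\}$ and $Q=Z\cup\{d\}$. Make all atoms false, and take awareness sets $P\setminus Z$ and $\{d\}$. By Lemma 5, $\mathrm{full}_Z$ holds in the first model only. ∎

## 4. QUANTIFYING OVER TYPES

We now turn the comparison of states into second-order quantification. All formulas and numerical bounds in this section are obtained effectively.

**Definition 7 (Variants and tests)** *A variant of $s$ is a state $u\sim_{\mathcal A(s)}s$. The state $s$ admits $\varphi$ if some variant of $s$ satisfies $\varphi$. A property is testable on a class of states if some $\varphi\in\mathcal L^S$ is admitted by exactly those members of the class that have the property.*

*A state $s$ is marked (by $d$) if it satisfies*
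$$\mu_d:=\neg d\wedge L^Ed\wedge K^E(d\to K^Ed).$$
*Its data $D(s)$ is then the submodel on the $d$-states of $R(s)$. For $z\notin\mathcal A(s)$, a $z$-extension of $s$ is a variant that has awareness $\mathcal A(s)\cup\{z\}$ and satisfies $K^E(d\to\neg Az)$.*

The data is non-empty and closed under $R$. Every variant $u$ of a marked state $s$ is marked, and $D(u)$ and $D(s)$ realize the same $\mathcal A(s)$-types.

Testable properties are closed under disjunction. The next lemma provides existential quantification and negation.

**Lemma 8** *Let $W$ be cofinite and $\mathcal A(s)=W$.*

1. *Let $J\subseteq P\setminus W$, and let $\gamma\in\mathcal L^E$ have its atoms in $W\cup J$. Then $s$ admits $\bigwedge_{p\in J}Ap\wedge\gamma\wedge\varphi$ iff some variant of $s$ with awareness $W\cup J$ satisfies $\gamma$ and admits $\varphi$.*
2. *Let $s$ be marked, let $r\notin W$, and put*
$$\mathrm{no}(\varphi):=r\wedge\mathrm{un}(P\setminus(W\cup\{r\}))\wedge K^E(d\to\neg Ar)\wedge K^S(r\to\neg\varphi).$$
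*If every $r$-extension of $s$ admits $\varphi$, then $s$ does not admit $\mathrm{no}(\varphi)$. If none does, then $s$ admits $\mathrm{no}(\varphi)$.*

PROOF. (1) From right to left, a variant of a variant is a variant, and the first two conjuncts are invariant under $\sim_{W\cup J}$. From left to right, let $u$ be a witness. Intersect all awareness sets in its model with $W\cup J$, turning $u$ into $s'$. Then $s'\sim_{W\cup J}u$, so $s'$ is as required.

(2) Suppose every $r$-extension admits $\varphi$, and a variant $u$ satisfies $\mathrm{no}(\varphi)$. Then $u$ is an $r$-extension at which $r$ holds, so some variant of $u$ satisfies $r\wedge\varphi$. Since $u\in R(u)$, this contradicts the last conjunct.

Now suppose no $r$-extension admits $\varphi$. On top of $C(s)$ put a copy $u$ of $s$, with awareness $W\cup\{r\}$ and with $r$ true. This is an $r$-extension, and it is the only $r$-state of its model. Hence $u\models\mathrm{no}(\varphi)$. ∎

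Next we describe the structure that speculation can inspect.

**Definition 9 (Type structure)** *Let $V$ be cofinite, and let $F\subseteq V$ be finite with $d\in F$. A $V$-board is a marked state $s$ with $V\subseteq\mathcal A(s)$ such that no awareness set in $D(s)$ meets $\mathcal A(s)\setminus V$.*

*Let $T$ be the set of $V$-types realized in $D(s)$, and write $\mathrm{tp}(v)$ for the $V$-type of $v$. For $x,y\in T$:*

- *$x\leadsto y$ if some model in $\mathcal C$, realizing only $V$-types from $T$, has a state of type $x$ with a successor of type $y$;*
- *$x\approx y$ if they have the same $F$-label, the same $\leadsto$-successors and the same $\leadsto$-predecessors.*

*The type structure $\mathfrak T(s)$ is $T/{\approx}$, with the induced relation $\leadsto$ and the $F$-labels.*

We view $\mathfrak T(s)$ as a model, not necessarily in $\mathcal C$, in which atoms outside $F$ are false and outside awareness.

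**Lemma 10** *Let $s$ be a $V$-board and $v\in D(s)$.*

1. *The state $v$ is $F$-bisimilar to the class of $\mathrm{tp}(v)$ in $\mathfrak T(s)$.*
2. *If $V\subseteq\mathcal A(v)$, then $\mathrm{tp}(v)\leadsto y$ iff $v$ has a successor of type $y$.*

PROOF. (1) For $U\subseteq F$, relate $v\in D(s)$ to the class of $y$ whenever $v$ is $U$-bisimilar to the states of type $y$. Related states have the same $U$-label. Put $U'=U\cap\mathcal A(v)$.

- **Forth.** Let $v_1\in R(v)$. Choose $w\in D(s)$ of type $y$, and $w_1\in R(w)$ with $v_1\sim_{U'}w_1$. The model $D(s)$ witnesses $y\leadsto\mathrm{tp}(w_1)$.
- **Back.** Let $y\leadsto y_1$ be witnessed by $w_1\in R(w)$. Since $v\sim_U w$, some $v_1\in R(v)$ has $v_1\sim_{U'}w_1$.

(2) By (unfold), all states of type $\mathrm{tp}(v)$ have successors of the same $V$-types. ∎

The next lemma is the general form of the introductory example.

**Lemma 11 (Comparison)** *Let $s$ be a $V$-board with awareness $W$. Let $p,q\in W\setminus V$ and $c\notin W$. Then $s$ admits*
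$$K^E(c\to(d\wedge q))\wedge L^E(d\wedge p\wedge L^Ec)$$
*iff there are $v,w\in D(s)$ with $v\models p$, $w\models q$ and $\mathrm{tp}(v)\leadsto\mathrm{tp}(w)$.*

PROOF. Suppose a variant $u$ satisfies the formula. By transitivity, $D(u)$ has a $p$-state with a $q$-successor. These are $W$-bisimilar to states $v,w\in D(s)$, and $D(u)$ witnesses $\mathrm{tp}(v)\leadsto\mathrm{tp}(w)$.

Conversely, let a model $B$, with $w'\in R(v')$, witness $\mathrm{tp}(v)\leadsto\mathrm{tp}(w)$. After doubling we may assume $v'\ne w'$. Intersect the awareness sets of $B$ with $V$. For each state of $B$, choose a state of $D(s)$ of the same $V$-type and copy its truth values on $W\setminus V$. In particular, choose $v$ for $v'$ and $w$ for $w'$. By (relabel), each state of $B$ is now $W$-bisimilar to the chosen state.

Make $c$ true at $w'$ only, and add $c$ to all awareness sets of $B$. On top of the disjoint union of $B$ and $C(s)$ put a copy of $s$ with awareness $W\cup\{c\}$. This variant satisfies the formula. ∎

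An *$F$-sentence* is a sentence about models that uses the accessibility relation, equality, and unary predicates for $p$ and $Ap$, where $p\in F$.

**Proposition 12 (Monadic quantification)** *For every monadic second-order $F$-sentence $\theta$ there is a number $n$ with the following property. If $V\supseteq F$ is cofinite and omits at least $n$ atoms, then "$\mathfrak T(s)\models\theta$" is testable on the marked states with awareness $V$.*

PROOF. We pass through an intermediate language. A *$k$-colouring* of $T$ is a set $h\subseteq T\times\{0,1\}^k$ that projects onto $T$. The variable $X_j$ denotes the set of elements of $h$ whose $j$-th bit is 1. *Queries* are built by $\neg$ and $\vee$ from the following.

- $\mathrm{Some}(\beta)$ says that some element of $h$ satisfies $\beta$. Here $\beta$ is a Boolean combination of variables and of $p$ and $Ap$, for $p\in F$.
- $\mathrm{Edge}(X,Y)$ says that some element of $X$ has a type $x$, and some element of $Y$ has a type $y$, with $x\leadsto y$.
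- $\exists X_{k+1}\tau$ says that some $(k+1)$-colouring projecting onto $h$ satisfies the query $\tau$.

**Queries are testable.** Let $s$ be a $V$-board with awareness $W$, and fix atoms $p_1,\dots,p_k\in W\setminus V$. Each $v\in D(s)$ has a *colour*, which consists of $\mathrm{tp}(v)$ and the truth values of $p_1,\dots,p_k$ at $v$. These colours form a colouring $h$.

Every $z$-extension of $s$ is a $V$-board with the same $T$ and $h$. Its colouring for $p_1,\dots,p_k,z$ therefore projects onto $h$.

Conversely, every $h'$ projecting onto $h$ arises in this way. In $C(s)\times2$, keep $(v,i)$ if $v\notin D(s)$, or if the colour of $v$ followed by $i$ lies in $h'$. Every state keeps a copy. Make $z$ true where $i=1$, and put on top a copy of $s$ with awareness $W\cup\{z\}$.

By induction, each query is now testable on the $V$-boards with awareness $W$, provided $|P\setminus W|$ exceeds a bound depending only on the query.

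- For $\mathrm{Some}(\beta)$, use $L^E(d\wedge\beta)$ with $p_j$ in place of $X_j$.
- For $\mathrm{Edge}$, use Lemma 11.
- For $\vee$, use disjunction.
- For $\exists$, use Lemma 8(1) with $J=\{z\}$ and $\gamma=K^E(d\to\neg Az)$.
- For $\neg$, use Lemma 8(2). All $r$-extensions have the same $T$ and $h$ as $s$, so they agree with $s$ on the query.

**Queries express $\theta$.** Let $[X]$ be the set of $\approx$-classes of types of elements of $X$. A quantifier $\exists X$ can make $[X]$ any subset of $T/{\approx}$, and it leaves $[Y]$ unchanged for earlier variables $Y$.

Let $\mathrm{One}(X)$ be the query saying that $X$ is non-empty, that its elements agree on the $F$-label, and that for all non-empty $Y,Y'\subseteq X$ and all $X'$,
$$\mathrm{Edge}(Y,X')\leftrightarrow\mathrm{Edge}(Y',X')\quad\text{and}\quad\mathrm{Edge}(X',Y)\leftrightarrow\mathrm{Edge}(X',Y').$$
Non-emptiness, inclusion and agreement on labels are expressed with $\mathrm{Some}$. If $[X]$ is a singleton, then $\mathrm{One}(X)$ holds by the definition of $\approx$. For the converse, let each of $Y,Y',X'$ consist of elements of a single type.

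Now translate $\theta$ as follows. Set variables $X$ stand for $[X]$, and individual variables become variables satisfying $\mathrm{One}$. Accessibility becomes $\mathrm{Edge}$, and a unary predicate $\beta$ applied to $X$ becomes $\mathrm{Some}(X\wedge\beta)$. Membership and equality both become
$$\exists X'\big(\mathrm{One}(X')\wedge\mathrm{Some}(X'\wedge X)\wedge\mathrm{Some}(X'\wedge Y)\big),$$
which says that $[X]\cap[Y]\neq\emptyset$. The resulting query holds iff $\mathfrak T(s)\models\theta$. ∎

One more speculation supplies a pairing function.

**Proposition 13 (Second-order quantification)** *Let $F_0$ be finite, and let $\theta$ be a second-order $F_0$-sentence with unary and binary relation variables. Suppose that its truth in an arbitrary model depends only on the set of $F_0$-types realized there. Then there is a number $n$ with the following property. If $W\supseteq F_0\cup\{d\}$ is cofinite and omits at least $n$ atoms, then "$D(s)\models\theta$" is testable on the marked states with awareness $W$.*

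PROOF. Choose four atoms $d',f,l_0,l_1\notin W$. Put $V=W\cup\{d',f,l_0,l_1\}$ and $F=F_0\cup\{d,d',l_0,l_1\}$. In this proof, type structures are formed with the marker $d'$.

In a type structure, let $O$ be the set of elements satisfying $d$. For an element $x$ and $j\in\{0,1\}$, put
$$O_j(x)=\{y\in O\mid\text{some }x'\models l_j\text{ has }x\leadsto x'\text{ but not }x'\leadsto y\}.$$
Say that $x$ *codes* $(y_0,y_1)$ if $O_0(x)=\{y_0\}$ and $O_1(x)=\{y_1\}$. An element codes at most one pair. So if all pairs are coded, sets of elements represent exactly the binary relations on $O$. Hence there is a monadic sentence $\theta'$ saying that all pairs from $O$ are coded and that $O\models\theta$.

Let $\gamma=\mu_{d'}\wedge K^E(d\to d')$. By Proposition 12 and Lemma 8(1), the following property of $s$ is testable when enough atoms are omitted:

$(*)$ some variant $u$ of $s$ has awareness $V$, satisfies $\gamma$, and has $\mathfrak T(u)\models\theta'$.

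Let $u$ be any variant with awareness $V$ that satisfies $\gamma$. By Lemma 10(1), the elements of $O$ realize the same $F$-types as the $d$-states in $R(u)$. In particular they satisfy $K^Ed$, so $O$ is closed under $\leadsto$. As a model in its own right, $O$ therefore realizes the same $F_0$-types as $D(s)$. Thus $O\models\theta$ iff $D(s)\models\theta$.

To show that $(*)$ is equivalent to $D(s)\models\theta$, it remains to construct one such $u$ in which all pairs are coded.

Let $B=C(s)\times2$. Make $d'$ true everywhere and add it to all awareness sets. Make $f$ true exactly at the states $(v,1)$. Let $O'$ be the set of $V$-types of the $d$-states of $B$. For $y\in O'$, obtain $B_y$ by deleting the states of type $y$.

The two copies of a state differ on $f$, so at least one survives in $B_y$. The surviving states thus keep their $(V\setminus\{f\})$-types. Since $f$ is in no awareness set, (relabel) shows that they keep their $V$-types.

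For each $(y_0,y_1)\in O'\times O'$, take disjoint copies of $B_{y_0}$ and $B_{y_1}$. On top of $B_{y_j}$ put a copy $t_j$ of $s$ with $l_j$ true. On top of the union put another copy $t$ of $s$. These three states have awareness $V$ and satisfy $d'$. Finally, on top of the disjoint union of $B$ and all these models, put a copy $u$ of $s$ with awareness $V$ and with $d'$ false.

Then $u\models\gamma$. The added states falsify $d$, so the $d$-states have exactly the types in $O'$. By Lemma 10(2), for $y\in O'$ we have $\mathrm{tp}(t_j)\leadsto y$ iff $y\ne y_j$. Hence $\approx$ is the identity on $O'$, and we may identify $O$ with $O'$. By the same lemma, the only $\leadsto$-successor of $\mathrm{tp}(t)$ satisfying $l_j$ is $\mathrm{tp}(t_j)$. So the class of $\mathrm{tp}(t)$ codes $(y_0,y_1)$. ∎

## 5. EXPRESSIVITY

Let $\mathbb U$ be the universe of sets if $\mathcal C$ is $\mathsf{S4}$ or $\mathsf{S4}^{\downarrow}$. For the finite classes, let $\mathbb U$ be the hereditarily finite sets.

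**Definition 14 (Definable properties)** *Let $Q\subseteq P$ be finite. A $Q$-state is a pointed graph whose nodes carry $Q$-labels, regarded as a state in which no other atoms occur. For a formula $\pi(x)$ of set theory without parameters, $\mathcal P_\pi$ is the class of states that are $Q$ awareness bisimilar to a $Q$-state $x\in\mathbb U$ with $\mathbb U\models\pi(x)$.*

Every state is $Q$-bisimilar to its restriction to $Q$. So the classes $\mathcal P_\pi$ are all the $\sim_Q$-invariant properties that are definable without parameters. For the finite classes they are the arithmetical ones.

Unbounded quantifiers in $\pi$ require arbitrarily many types, and one atom is enough to provide them. For a model $B$ and an ordinal $\lambda>0$, let $B\times\lambda$ have an arrow from $(v,\alpha)$ to $(w,\beta)$ iff $w\in R(v)$ and $\beta\le\alpha$. A designated atom $e$ belongs to all awareness sets and is true at $(v,\alpha)$ iff $\alpha$ is odd. On other atoms, $(v,\alpha)$ is labelled like $v$. Thus $(v,\alpha)\sim_{P\setminus\{e\}}v$.

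**Lemma 15** *If $B$ is reflexive and $(v,\alpha)\sim_{\{e\}}(w,\beta)$ in $B\times\lambda$, then $\alpha=\beta$.*

PROOF. Take a counterexample with $\alpha<\beta$ and $\alpha$ least. The successor $(w,\alpha+1)$ of $(w,\beta)$ is matched by some $(v',\alpha')$ with $\alpha'\le\alpha$. By parity, $\alpha'<\alpha$. This contradicts minimality. ∎

**Theorem 16 (Expressive completeness)** *Let $\mathcal C$ be one of the four classes. From a finite $Q$ and a formula $\pi$ one can compute $\varphi\in\mathcal L^S$ and a finite set $Z'$ of atoms, disjoint from $Q$, such that for every state $s$ with $Q\subseteq\mathcal A(s)$:*

1. *if $s\models L^S\varphi$, then some $t\in R(s)$ is in $\mathcal P_\pi$;*
2. *if $\mathcal A(s)\cap Z'=\emptyset$, the converse also holds.*

PROOF. Write $\pi(x_1)$ in prenex form as $\mathsf Q_2x_2\cdots\mathsf Q_nx_n\,\rho$, with $\rho$ quantifier-free, and let $\mathsf Q_1=\exists$. Choose distinct atoms $d,e_1,\dots,e_n\notin Q$.

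For an arbitrary model $D$, let $\kappa_k(D)$ be the number of $\{e_k\}$-types it realizes. Let $H_k(D)$ be the set of all $x$ such that the transitive closure of $\{x\}$ has at most $\kappa_k(D)$ elements. For $0\le k\le n$, let $G_k(D)$ be the statement

$$\begin{gathered}\mathsf Q_1x_1\in H_1(D)\cdots\mathsf Q_kx_k\in H_k(D)\ \ \mathsf Q_{k+1}x_{k+1}\in\mathbb U\cdots\mathsf Q_nx_n\in\mathbb U\\ \big(x_1\text{ is a }Q\text{-state, }x_1\sim_Q v\text{ for some }v\in D,\text{ and }\rho\big).\end{gathered}$$

This depends only on the $(Q\cup\{e_1,\dots,e_k\})$-types realized in $D$. The statement $G_0(D)$ says that some state of $D$ is in $\mathcal P_\pi$.

**Step 1: $G_n$ is a second-order sentence.** For finite $U$, the relation $\sim_U$ is defined by quantifying over one binary relation for each subset of $U$. By Mostowski's collapsing lemma, the members of $H_k(D)$ are exactly the sets coded by the following data: a set of pairwise non-$\{e_k\}$-bisimilar states, a well-founded extensional relation on it, and a distinguished element.

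Two coded sets are equal iff the parts of their codes generated by the distinguished elements are isomorphic. Membership is equality with a predecessor of the distinguished element. The nodes, arrows and labels of $x_1$ lie in its transitive closure, so they are definable in its code. Hence $G_n$ is expressible with unary and binary relation variables, and Proposition 13 applies to it.

**Step 2: one unbounded quantifier.** Let $1\le k\le n$. Let $s$ be marked, with awareness $W\supseteq Q\cup\{e_1,\dots,e_{k-1}\}$ and $e_k\notin W$. We claim that

$$G_{k-1}(D(s))\quad\text{iff}\quad\mathsf Q_k u\ G_k(D(u)),$$

where $u$ ranges over the variants of $s$ with awareness $W\cup\{e_k\}$.

Passing to such a variant preserves $H_1,\dots,H_{k-1}$ and the $Q$-types of the data. It can also make $\kappa_k$ at least $\lambda$, for any non-zero cardinal $\lambda\in\mathbb U$. To do so, put a copy of $s$ on top of $C(s)\times\lambda$, with $e=e_k$, and apply Lemma 15.

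Suppose $\mathsf Q_k=\exists$. The implication from right to left only drops a bound on an existential quantifier. For the other direction, apply the collection principle to the set $H_1\times\dots\times H_{k-1}$, which is finite for the finite classes. It gives a cardinal $\lambda\in\mathbb U$ such that every tuple in this set that has a witness $x_k$ has one for which the transitive closure of $\{x_k\}$ has size at most $\lambda$. Any variant with $\kappa_k\ge\lambda$ then satisfies $G_k$. If $\mathsf Q_k=\forall$, apply this argument to the negations.

**Step 3: testability.** We show by downward induction on $k$ that $G_k(D(s))$ and its negation are testable on the marked states with awareness $W$. Here $W$ is any cofinite set that contains $Q\cup\{d,e_1,\dots,e_k\}$ and omits $e_{k+1},\dots,e_n$ and sufficiently many other atoms.

Step 1 gives the case $k=n$. For the step from $k$ to $k-1$, Step 2 and Lemma 8(1) make $G_{k-1}$ testable if $\mathsf Q_k=\exists$, and its negation testable if $\mathsf Q_k=\forall$. Since $r$-extensions preserve $G_{k-1}$, Lemma 8(2) gives the complementary property at the cost of one more atom.

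**Step 4: the formula.** Choose a finite set $Z$, disjoint from $Q\cup\{d\}$, that contains $e_1,\dots,e_n$, three atoms to serve as $a,b,c$, and enough others for Step 3. Let $W=P\setminus Z$. Let $\psi$ test the negation of $G_0$ on the marked states with awareness $W$. Put $Z'=Z\cup\{d\}$ and

$$\varphi:=\mu_d\wedge\mathrm{full}_Z\wedge K^S(\neg d\to\neg\psi).$$

For (1), let $t\in R(s)$, $u\sim_{\mathcal A(s)}t$ and $u\models\varphi$. Then $u$ is marked, and it has awareness $W$ by Lemma 5(1). Its variants falsify $d$, so by the last conjunct $u$ does not admit $\psi$. Hence some $v\in D(u)$ is in $\mathcal P_\pi$. Since $Q\subseteq\mathcal A(s)\cap\mathcal A(u)$, the state $v$ is $Q$-bisimilar to a successor of $t$. By transitivity, this is a successor of $s$.

For (2), make $d$ true throughout $C(s)$ and add it to all awareness sets. On top put a copy $u$ of $s$, with awareness $W$ and with $d$ false. Then $u$ is marked, and $u\models\mathrm{full}_Z$ by Lemma 5(2). Some state of $D(u)$ is in $\mathcal P_\pi$, so $u$ does not admit $\psi$. As $u$ is its own only successor falsifying $d$, the last conjunct holds too. Thus $u\models\varphi$, and $s\models L^S\varphi$. ∎

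Some unawareness is necessary in (2). If the agent is aware of all atoms everywhere, $K^S$ is just $\Box$.

**Corollary 17** *Let $\mathcal C$ be $\mathsf{S4}$ or $\mathsf{S4}^{\downarrow}$, and let $Q$ be finite. On the states with awareness $Q$, the language $\mathcal L^S$ expresses exactly the Boolean combinations of atoms and of statements "some accessible state is in $\mathcal P_\pi$".*

PROOF. Theorem 16 gives one direction. Conversely, formulas $A\varphi$ are constant on these states. For each fixed $\varphi$, the condition "$x$ is $Q$-bisimilar to a state in $\mathcal C$ satisfying $\varphi$" is a formula $\pi(x)$ of set theory. And $L^S\varphi$ says that some accessible state is in $\mathcal P_\pi$. ∎

In [13], logics are compared by the pairs of states they distinguish, and implicit knowledge is strictly stronger than speculative knowledge. This too changes.

**Proposition 18** *Over $\mathsf{S4}$ and over $\mathsf{S4}^{\downarrow}$, each of $\mathcal L^S$ and $\mathcal L^\Box$ distinguishes two states that the other does not. In particular, $\mathcal L^S$ is strictly more expressive than $\mathcal L^E$.*

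PROOF. Let $B$ be a reflexive point with empty awareness and all atoms false. Identify the states of $B\times(\omega+3)$ with ordinals. Any two ordinals $\alpha,\beta\ge2m$ of equal parity agree on $\mathcal L^\Box$ formulas of modal depth $m$. In the induction step from $m$ to $m+1$, match a successor with itself if possible, and otherwise with $2m$ or $2m+1$. So $\omega$ and $\omega+2$ agree on $\mathcal L^\Box$.

Now let $Q=\{e\}$ and let $\pi$ define the $Q$-state $\omega+2$. By Lemma 15, the formula $L^S\varphi$ of Theorem 16 holds at $\omega+2$ and fails at $\omega$.

Conversely, $\mathcal L^S$ is invariant under $\sim_P$, by (unfold). Take empty awareness throughout. A reflexive point satisfying only $p$ is $P$-bisimilar to the first state of a two-element chain in which $p$ holds only at the first state and all other atoms are false. The formula $\Box p$ distinguishes them. ∎

## 6. AXIOMATIZATION

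**Theorem 19 (Lower bound)** *For each of the four classes there is a computable map $\sigma\mapsto\sigma^\circ$, from sentences of set theory to $\mathcal L^S$, such that the following are equivalent:*

1. *$\mathbb U\models\sigma$;*
2. *$\sigma^\circ$ is valid over $\mathcal C$;*
3. *$\sigma^\circ$ holds at the reflexive point with empty awareness and all atoms false.*

*None of the four logics is recursively axiomatizable.*

PROOF. Apply Theorem 16 with $Q=\emptyset$ and $\pi(x):=\neg\sigma$, and put $\sigma^\circ:=\neg L^S\varphi$. If $\sigma$ is true, then $\mathcal P_\pi$ is empty, and $\sigma^\circ$ is valid by part (1). If $\sigma$ is false, then $\mathcal P_\pi$ contains the reflexive point, and $\sigma^\circ$ fails there by part (2).

In all four cases, first-order arithmetical truth thus reduces to validity. So the validities are not recursively enumerable. ∎

For $\mathsf{S4}$ and $\mathsf{S4}^{\downarrow}$, Theorems 16 and 19 are schemes, with each instance provable in ZFC. In the opposite direction, the validity of a given formula is a sentence of set theory that can be computed from it. In this sense validity is *exactly* as hard as set-theoretic truth.

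Our constructions use states at which the agent is aware of more than at some accessible state. Over S4, this cannot be avoided.

**Theorem 20 (Decidability)** *If both models and speculation range over $\mathsf{S4}^{\uparrow}$, validity in $\mathcal L^S$ is decidable.*

PROOF. We use the decidability of the modal $\mu$-calculus and the following theorem of D'Agostino and Hollenberg [1]. From a $\mu$-formula $\chi$ and a finite set $J$ of atoms, one can construct a $\mu$-formula $\exists J\chi$ over $v(\chi)\setminus J$. It holds at a state iff $\chi$ holds at some state that is standardly bisimilar to it for all atoms outside $J$.

Treat each $Ap$ as a further atom, and let $\hat J=J\cup\{Ap\mid p\in J\}$. Let $t\in R(s)$ in an $\mathsf{S4}^{\uparrow}$ model, and let $U=\mathcal A(s)$. All awareness sets from $t$ onwards contain $U$. Hence $u\sim_U t$ iff $u$ and $t$ are standardly bisimilar for $\hat U$.

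Let $\chi^*$ be $\chi$ with each box replaced by the box of the reflexive-transitive closure, which is $\mu$-definable. Put $\mathrm{up}_J:=\bigwedge_{p\in J}\Box(Ap\to\Box Ap)$. We translate $\varphi\in\mathcal L^S$ into a $\mu$-formula $\varphi'$ over $\widehat{v(\varphi)}$ that is equivalent to it on $\mathsf{S4}^{\uparrow}$. The translation fixes atoms, commutes with the connectives, and sends $A\varphi$ to $\bigwedge_{p\in v(\varphi)}Ap$. The remaining clause is

$$(L^S\varphi)':=\bigvee_{J\subseteq v(\varphi)}\Big(\mathrm{un}(J)\wedge\bigwedge_{p\in v(\varphi)\setminus J}Ap\ \wedge\ \Diamond\,\exists\hat J\,(\varphi'\wedge\mathrm{up}_J)^*\Big).$$

To verify it at $s$, let $J=v(\varphi)\setminus\mathcal A(s)$. Suppose $u\sim_{\mathcal A(s)}t\in R(s)$ and $u\models\varphi$. Then $u$ satisfies $\exists\hat J(\varphi'\wedge\mathrm{up}_J)^*$, and by bisimulation invariance so does $t$.

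Conversely, suppose $t\in R(s)$ satisfies that formula. Take a witness, restrict it to its reachable states, and close its relation reflexively and transitively. It remains bisimilar to $t$ outside $\hat J$, because the model of $t$ is reflexive and transitive. It lies in $\mathsf{S4}^{\uparrow}$, by $\mathrm{up}_J$ for atoms in $J$ and by bisimilarity for the others. It satisfies $\varphi'$, so it witnesses $L^S\varphi$.

Finally, $\varphi$ is satisfiable over $\mathsf{S4}^{\uparrow}$ iff the $\mu$-formula $(\varphi'\wedge\mathrm{up}_{v(\varphi)})^*$ is satisfiable. ∎

## 7. RELATED WORKS

The elimination of speculative knowledge in [13, Proposition 23] uses uniform interpolation for the modal logic K. Our results do not contradict it, since speculation there ranges over all models. Ghilardi and Zawadowski [6] showed that S4 lacks uniform interpolation, so that proof could not be expected to carry over.

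For standard bisimulation, adding fixed points repairs this failure; see French [5] and D'Agostino and Lenzi [2]. Theorem 20 is an application of that known method. Theorem 19 shows that for awareness bisimulation over S4, no effective translation into a decidable logic exists.

Ordinary propositional quantification over S4 frames is not axiomatizable, by Fine [4], and it interprets second-order logic; see Kaminski and Tiomkin [10]. Those quantifiers range over subsets of a fixed frame and do not respect bisimulation. Speculative knowledge does respect bisimulation for the full set of atoms. Our new step is Lemma 11, which recovers quantification over a fixed structure, namely the structure of types.

The idea of reaching set-theoretic truth by alternating quantifiers over ever larger structures is not ours. It appears in Väänänen's sort logic [11] and in the modal model theory of Hamkins and Wołoszyn [8]. Steps 1 and 2 of Theorem 16 follow this idea, using the standard coding of sets by well-founded relations.

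Halpern and Rêgo [7] add quantifiers to the language in order to say that an agent is unaware of something. Lemma 5 shows that over S4 a limited statement of this kind is already available in $\mathcal L^S$.

## 8. CONCLUSIONS AND FURTHER WORK

Confining speculation to S4 models turns an eliminable operator into one that interprets set theory. One agent suffices, and no dynamics or fixed points are involved. Assuming that awareness never grows along the accessibility relation does not change this. Assuming that it never shrinks makes the logic decidable.

Two questions remain. We use reflexivity to speculate repeatedly about the same state, so our proofs do not cover K4 or KD4. We also use more auxiliary atoms as $\pi$ grows, and we have not determined the complexity of the logic for a fixed finite set of atoms.
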